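# Triggering errors are amplified at most linearly in the network size: event-triggered generalized Nash equilibrium seeking on unbalanced digraphs

Claude

*Autonomous unpublished manuscript*

Event-triggered algorithms for generalized Nash equilibrium (GNE) seeking are built from consensus filters. The usual bounds on their response to triggering errors deteriorate without limit as the digraph becomes unbalanced or poorly connected. It is proved here that, on every fixed strongly connected digraph with $N$ agents, such a filter amplifies errors by at most $C_0N$, where $C_0$ is a large absolute constant. The order $N$ is attained under the standard threshold rule. The bound is applied to double-integrator agents in strongly monotone aggregative games with Lipschitz data and coupled affine equality constraints. For sufficiently large damping and slowly varying common thresholds, the asymptotic distance to the variational GNE is at most the threshold times a constant independent of the graph. After a transient, all inter-event times are at least $1/(4D(24+\ln N))$, where $D$ is the largest weighted in-degree. A single time-varying tuning gives these guarantees, and exact convergence, for all such games and digraphs.

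**Key words:** aggregative games, generalized Nash equilibrium, event-triggered communication, unbalanced digraphs, Markov chains

## 1. Introduction

In distributed GNE seeking for aggregative games, agents estimate the aggregate and agree on a multiplier through consensus dynamics [2, 3]. On an unbalanced digraph, they can remove the resulting bias by estimating the left eigenvector of the Laplacian matrix $L$ [4]. Cai, Nan and Gao [1] combined these components with double-integrator dynamics and a simple communication rule: an agent broadcasts when its own variables have moved by a time-dependent threshold. Two questions decide the value of such a rule. How much accuracy does a given threshold cost, and how often does it force an agent to broadcast?

The standard answers are spectral. For this rule on undirected graphs, Seyboth *et al.* [5] bounded the disagreement by $\sqrt N\|L\|/\lambda_2$ times the threshold, and their inter-event bound deteriorates with the same ratio. Weight-balanced digraphs were treated in [6]. Ceragioli *et al.* [7] obtained the analogous ratio for quantization errors and pointed out the interest of a topology-free bound, which they proved for a uniform quantizer on symmetric graphs.

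In [1], the triggering errors enter with the factor $\varrho_N/\varrho_2$, the ratio of the extreme positive eigenvalues of the symmetrized Laplacian. Raising the consensus gain does not remove this factor, and it can be exponential in $N$ even for unit weights. The analysis of event times in [1] concerns only Zeno behavior, whose absence is weaker than a positive minimum inter-event time [8]. Designable inter-event times are known on weight-balanced digraphs for a different, dynamic trigger [9].

The underlying quantity is $\int_0^\infty\|Le^{-Lt}\|_\infty dt$. Its discrete analogues have been estimated for load balancing on undirected graphs [10, 11]. For reversible Laplacians, the bound $2(N-1)$ can be read off from the intertwining with a pure-birth chain in [12]. That argument needs real eigenvalues, so it does not extend to general digraphs.

The contributions of this paper are the following.

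1. The integral is shown to be at most $C_0(N-1)$ for every strongly connected weighted digraph (Theorem 1). No condition is placed on the weights, the imbalance or the spectral gap. The balanced directed cycle already has order $N$, so imbalance changes the worst case by at most a constant factor.

2. For consensus under the threshold rule with a slowly varying common threshold, the asymptotic error is $O(N)$ thresholds, and late inter-event times are at least $1/(4D(24+\ln N))$ (Theorem 2). The first bound has the optimal order, and the second is optimal up to the logarithm (Proposition 1).

3. For a modified version of the algorithm in [1], under Assumptions 1–3 below, the same guarantees are proved for the aggregate estimates and the event times, together with a graph-independent asymptotic bound on the strategy error (Theorem 3). The algorithm can be tuned without knowledge of the weights or of the constants of the game (Corollary 1).

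Section 2 states the problem. Section 3 bounds the gain of the triggering errors, and Section 4 treats GNE seeking. Examples are given in Section 5, and Section 6 concludes.

*Notations:* $\|\cdot\|$ is the Euclidean norm. For $y=\mathrm{col}(y_1,\dots,y_N)$, let $\|y\|_\infty=\max_i\|y_i\|$. An $N\times N$ matrix $B$ acts on such vectors as $B\otimes I$. Its largest absolute row sum is $\|B\|_\infty$, so that $\|By\|_\infty\le\|B\|_\infty\|y\|_\infty$. A matrix is stochastic if it is nonnegative with unit row sums. The vector of ones is $1_N$.

## 2. Problem formulation

There are $N\ge2$ agents with dynamics $\dot x_i=v_i$, $\dot v_i=u_i$ in $\mathbb R^n$. Agent $i$ faces the problem

$$\min_{x_i}J_i(x_i,\sigma(x))\quad\text{s.t.}\quad\sum_jA_jx_j=\sum_jd_j,\qquad\text{where }\sigma(x)=\sum_j\phi_j(x_j).$$

The functions $J_i$ and $\phi_i$ are continuously differentiable. Define

$$G_i(x_i,\eta)=\nabla_{x_i}J_i(x_i,\eta)+\Big(\frac{\partial\phi_i}{\partial x_i}\Big)^T\nabla_\eta J_i(x_i,\eta),\qquad F(x)=\mathrm{col}\big(G_i(x_i,\sigma(x))\big),$$

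and $A=[A_1,\dots,A_N]$.

The weight $a_{ij}$ is positive if agent $i$ receives from agent $j\ne i$, and zero otherwise. The Laplacian is given by $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$, and $D=\max_i\sum_ja_{ij}$.

**Assumption 1** *The digraph is fixed and strongly connected.*

**Assumption 2** *All maps $\phi_i$ and $G_i$ are globally Lipschitz, and $A$ has full row rank.*

**Assumption 3** *$F$ is strongly monotone with modulus $\mu>0$.*

Under Assumptions 2 and 3, exactly one pair $(x^*,\lambda^*)$ satisfies

$$F(x^*)+A^T\lambda^*=0,\qquad Ax^*=\sum_jd_j,$$

and $x^*$ is the variational GNE [13].

Under Assumption 1, there is a unique positive $\xi$ with $\xi^TL=0$ and $\xi^T1_N=1$. Put

$$\Pi=I-1_N\xi^T,\qquad P_t=e^{-Lt},\qquad R_\tau=(I+\tau L)^{-1}.$$

The matrices $P_t$ and $R_\tau$ are stochastic and commute. Moreover, $\Pi L=L\Pi=L$, and $\Pi P_t$ decays exponentially.

A hat denotes the last broadcast value. With $e=\hat y-y$, each consensus filter below has the form

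$$\dot y=-L(y+e)+u. \tag{1}$$

Its solution is

$$y(t)=P_{t-t_0}y(t_0)-\int_{t_0}^tLP_{t-s}e(s)\,ds+\int_{t_0}^tP_{t-s}u(s)\,ds. \tag{2}$$

Hence the peak-to-peak gains from $e$ to $y$ and to $\dot y$ are bounded by

$$\Lambda_1=\int_0^\infty\|LP_t\|_\infty dt,\qquad\Lambda_2=\|L\|_\infty+\int_0^\infty\|L^2P_t\|_\infty dt.$$

Both are finite, and $\Lambda_1\ge\|\Pi\|_\infty\ge1$. Multiplying $L$ by a gain leaves $\Lambda_1$ unchanged. The aim is to bound these two numbers uniformly over all digraphs, and then to derive accuracy and inter-event guarantees for GNE seeking.

## 3. Gain of the triggering errors on an unbalanced digraph

Two lemmas are needed. The first introduces a function $V$ that measures how much of the network is active on each time scale. The second shows that an oscillation persists only if many agents are active on a suitable scale.

**Lemma 1** *The function $V(\tau)=\mathrm{tr}(R_\tau-R_\tau^2)$ satisfies $0\le V\le N$ and*

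$$\int_0^\infty V(\tau)\frac{d\tau}{\tau}=N-1,\qquad\|\tau LR_\tau^2\|_\infty\le2V(\tau).$$

**Proof.** Since $\tau LR_\tau=I-R_\tau$,

$$\tau\frac{dR_\tau}{d\tau}=-\tau LR_\tau^2=-(R_\tau-R_\tau^2).$$

As $\tau$ goes from $0$ to $\infty$, $R_\tau$ goes from $I$ to $1_N\xi^T$. Taking traces gives the integral. Also, $V\le\mathrm{tr}R_\tau\le N$.

The matrix-forest theorem [14] provides numbers $c_k\ge0$ and stochastic matrices $S_k$, independent of $\tau$, such that

$$\det(I+\tau L)=\sum_{k=0}^{N-1}c_k\tau^k,\qquad\mathrm{adj}(I+\tau L)=\sum_{k=0}^{N-1}c_k\tau^kS_k.$$

Let $\nu$ be a random integer with $\mathbb P(\nu=k)$ proportional to $c_k\tau^k$. Then $R_\tau=\mathbb ES_\nu$ and

$$\mathbb E\nu=\tau\frac d{d\tau}\ln\det(I+\tau L)=N-\mathrm{tr}R_\tau.$$

Differentiating these two identities gives

$$\tau\frac{dR_\tau}{d\tau}=\mathbb E[(\nu-\mathbb E\nu)S_\nu],\qquad\mathrm{Var}\,\nu=V(\tau).$$

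If $\nu'$ is an independent copy of $\nu$, integrality yields

$$\|\tau LR_\tau^2\|_\infty\le\mathbb E|\nu-\mathbb E\nu|\le\mathbb E|\nu-\nu'|\le\mathbb E(\nu-\nu')^2=2V(\tau).\qquad\square$$

**Lemma 2** *For $0<\theta\le\tau$, $T>0$ and $f\in\mathbb R^N$,*

$$\|LR_\tau P_Tf\|_\infty\le\sqrt{\frac8{\theta T}}\,\|f\|_\infty+\sqrt{\frac{8\theta(1+V(\theta))}{\tau}}\,\|Lf\|_\infty.$$

**Proof.** Let $X_t$ be the Markov chain that jumps from $j$ to $k$ at rate $a_{jk}$, started at $i$. Its transition matrix is $P_t$. Let $H$ be an independent exponential time with mean $\tau$. The expected time spent at $j$ before $H$ is $\tau(R_\tau)_{ij}$.

Call a time $t<H$ *returning* if $X_{t'}=X_t$ for some $t'\in[t+\theta,H)$. Let $U$ be the set of the other times in $[0,H)$, and let $|U|$ be its length.

*Step 1: the non-returning times.* We show that

$$\frac{\mathbb E|U|}{\tau}\le\beta:=\sqrt{\frac{8\theta(1+V(\theta))}{\tau}}. \tag{3}$$

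Let $q_j$ be the probability that the chain started at $j$ is never at $j$ during $[\theta,H)$. Since $H$ is memoryless, $\mathbb E|U|=\tau\sum_j(R_\tau)_{ij}q_j$.

Define $\Phi_j(s)=1/[(sI+L)^{-1}]_{jj}$ for $s>0$. If $H_j$ is the hitting time of $j$, the strong Markov property gives

$$[(sI+L)^{-1}]_{kj}=\frac{\mathbb E_ke^{-sH_j}}{\Phi_j(s)}. \tag{4}$$

Substituting this into the $(j,j)$ entry of $(sI+L)(sI+L)^{-1}=I$ gives

$$\Phi_j(s)=s+\sum_ka_{jk}\big(1-\mathbb E_ke^{-sH_j}\big).$$

Thus $\Phi_j$ is positive, increasing and concave.

Put $s_0=1/\tau$, $s_1=1/\theta$ and $p_j=\Phi_j(s_0)/\Phi_j(s_1)\le1$. Starting from $j$, the expected time at $j$ is $1/\Phi_j(s_0)$ during $[0,H)$, and $(1-q_j)/\Phi_j(s_0)$ during $[\theta,H)$. Subtracting,

$$\frac{q_j}{\Phi_j(s_0)}=\int_0^\theta e^{-s_0t}(P_t)_{jj}\,dt\le\int_0^\theta e^{1-s_1t}(P_t)_{jj}\,dt\le\frac{\sqrt8}{\Phi_j(s_1)}.$$

Hence $q_j\le\sqrt8\,p_j$.

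Let $b_j=\Phi_j(s_1)-s_1\Phi_j'(s_1)$, which is nonnegative by concavity and positivity. The tangent at $s_1$ gives $\Phi_j(s_0)\le b_j+s_0\Phi_j'(s_1)$, so

$$p_j\le\frac{b_j}{\Phi_j(s_1)}+\frac\theta\tau.$$

Differentiating $(R_{1/s})_{jj}=s/\Phi_j(s)$ gives $V(\theta)=\sum_js_1b_j/\Phi_j(s_1)^2$. By (4), $(R_\tau)_{ij}\,p_j\le s_0/\Phi_j(s_1)$. Therefore

$$\sum_j(R_\tau)_{ij}p_j^2\le\sum_j\frac{s_0b_j}{\Phi_j(s_1)^2}+\frac\theta\tau=\frac\theta\tau\big(V(\theta)+1\big).$$

The Cauchy–Schwarz inequality now gives (3).

*Step 2: the returning times.* Fix $g\in\mathbb R^N$, viewed as a function on the nodes, and put $\Gamma(g)_j=\sum_ka_{jk}(g_k-g_j)^2$. The process

$$m_t=g(X_t)-g(X_0)+\int_0^t(Lg)(X_s)\,ds$$

is a martingale with predictable quadratic variation $\int_0^t\Gamma(g)(X_s)ds$. Hence $\mathbb Em_H^2=\tau(R_\tau\Gamma(g))_i$.

Cover the returning times as follows. Take the first returning time $a$, choose $b\in[a+\theta,H)$ with $X_b=X_a$, and repeat from $b$. Whenever a returning time remains, there is a first one, because the returning times form an initial segment of each holding interval. The procedure gives at most $H/\theta$ disjoint intervals $[a,b)$, whose complement in $[0,H)$ lies in $U$. Since $X_a=X_b$, each of them satisfies

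$$\int_a^b(Lg)(X_s)\,ds=m_b-m_a.$$

The endpoints are not stopping times, so these increments are estimated pathwise. Fix $\rho>0$, and let $T_0=0$ and

$$T_{k+1}=\min\big\{H,\ \inf\{t>T_k:|m_t-m_{T_k}|\ge\rho\}\big\}.$$

Let $\tilde m_t=m_{T_k}$ on $[T_k,T_{k+1})$, and $Y=\sum_k(m_{T_{k+1}}-m_{T_k})^2$. Conditionally on $H$, the martingale is bounded on $[0,H]$ and these increments are orthogonal. Thus $\mathbb EY=\mathbb Em_H^2$.

On $[0,H)$ we have $|m-\tilde m|\le\rho$. Every jump of $\tilde m$ there has size at least $\rho$, so its total variation is at most $Y/\rho$. It follows that

$$\Big|\int_0^H(Lg)(X_s)\,ds\Big|\le\frac{2\rho H}\theta+\frac Y\rho+|U|\,\|Lg\|_\infty.$$

Take expectations, divide by $\tau$ and use (3). Since $i$ is arbitrary, we obtain the entrywise inequality

$$|R_\tau Lg|\le\Big(\frac{2\rho}\theta+\beta\|Lg\|_\infty\Big)1_N+\frac1\rho R_\tau\Gamma(g). \tag{5}$$

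*Step 3: averaging along the flow.* With entrywise squares,

$$\frac d{dt}P_{T-t}\big[(P_tf)^2\big]=-P_{T-t}\Gamma(P_tf),$$

and therefore $\int_0^TP_{T-t}\Gamma(P_tf)\,dt\le\|f\|_\infty^21_N$.

Apply (5) to $g=P_tf$, for which $\|Lg\|_\infty\le\|Lf\|_\infty$. Multiply by $P_{T-t}$ and average over $t\in[0,T]$. This gives

$$\|LR_\tau P_Tf\|_\infty\le\frac{2\rho}\theta+\frac{\|f\|_\infty^2}{\rho T}+\beta\|Lf\|_\infty.$$

Minimizing over $\rho$ proves the lemma. $\square$

**Theorem 1** *For every digraph satisfying Assumption 1, with $C_0=10^9$,*

$$\Lambda_1\le C_0(N-1),\qquad\Lambda_2\le D(92+4\ln N).$$

**Proof.** The function $M(t)=\|LP_t\|_\infty$ is continuous and nonincreasing. For $\omega>0$, let $h(\omega)$ be the first $t\ge0$ with $M(t)\le\omega$. Then $\Lambda_1=\int_0^\infty h(\omega)\,d\omega$. We construct $T(\omega)\ge0$ such that

$$h(\omega/3)\le2h(\omega)+T(\omega). \tag{6}$$

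Fix $\omega$, and put $t=h(\omega)$ and $\tau=1/(12\omega)$. Note that $\|L^2P_{2t}\|_\infty\le M(t)^2\le\omega^2$.

*Case 1: $V(\tau)\le1/144$.* The identity $L=LR_\tau^2+\tau(R_\tau+R_\tau^2)L^2$ and Lemma 1 give

$$M(2t)\le\frac{2V(\tau)}\tau+2\tau\omega^2\le\frac\omega6+\frac\omega6.$$

So (6) holds with $T(\omega)=0$.

*Case 2: $V(\tau)>1/144$.* Let $\theta=\theta(\tau)$ be the largest positive number with $\theta(1+V(\theta))\le\tau/512$. It exists because $V$ is continuous and $0\le V\le N$. Put $T=T(\omega)=512/(\theta\omega^2)$.

Apply Lemma 2 to $P_{2t}f$ with $\|f\|_\infty\le1$, and use $L=LR_\tau+\tau R_\tau L^2$. This gives

$$M(2t+T)\le\frac\omega8+\frac\omega8+\tau\omega^2=\frac\omega3,$$

so (6) holds again.

Integrating (6) gives $3\Lambda_1\le2\Lambda_1+\int_0^\infty T(\omega)d\omega$. Let $\mathcal T=\{\tau:V(\tau)>1/144\}$. Since $\Lambda_1$ is finite,

$$\Lambda_1\le\int_0^\infty T(\omega)\,d\omega=6144\int_{\mathcal T}\frac{d\tau}{\theta(\tau)}. \tag{7}$$

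If $\theta(\tau)<s<\tau/1024$, the maximality of $\theta(\tau)$ implies $sV(s)>\tau/1024$. Consequently,

$$\frac1{\theta(\tau)}\le\frac{1024}\tau+\int_0^\infty\mathbf 1\{\tau<1024\,sV(s)\}\frac{ds}{s^2}.$$

Integrate over $\tau\in\mathcal T$. By Lemma 1, $\int_{\mathcal T}d\tau/\tau\le144(N-1)$. By Tonelli's theorem, the second term contributes at most $1024\int_0^\infty V(s)\,ds/s=1024(N-1)$. Hence (7) yields

$$\Lambda_1\le6144\cdot1024\cdot145\,(N-1)\le C_0(N-1).$$

For $\Lambda_2$, write $L=D(I-S)$ with $S$ stochastic. Then $P_t=\mathbb ES^\nu$, where $\nu$ is Poisson with mean $Dt$. Differentiating in $t$ gives $M(t)\le\mathbb E|\nu-Dt|/t\le\sqrt{D/t}$. Also, $M(t)\le2D$.

Let $t_1=(C_0N)^2/D$. Splitting the integral at $1/(4D)$ and $t_1$,

$$\int_0^\infty M^2dt\le D+D\ln(4Dt_1)+\sqrt{D/t_1}\,\Lambda_1\le2D+2D\ln(2C_0N).$$

Since $\|L^2P_t\|_\infty\le M(t/2)^2$, we conclude that

$$\Lambda_2\le6D+4D\ln(2C_0N)\le D(92+4\ln N).\qquad\square$$

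**Remark 1** *The stopping times in Lemma 2 are the device behind Lépingle's inequality [15]. The idea that few states cannot keep time accurately goes back to Aldous and Shepp [16]. The passage from a difference estimate to a derivative estimate in (6) is in the spirit of Kato's criterion for analytic semigroups [17].*

**Remark 2** *It is essential that the graph is fixed. If two agents take turns following each other, and the leader always overstates its value by a fixed amount, both drift to infinity. Thus Theorem 1 cannot follow from arguments that apply equally to switching digraphs.*

Theorem 1 is now translated into statements about the trigger. A *threshold* is a positive, nonincreasing $C^1$ function $\delta$ on $[0,\infty)$. For a signal $g$ and a starting time $t_0$, write

$$\langle g\rangle=\limsup_{t\to\infty}\frac{\|g(t)\|}{\delta(t)},\qquad\langle g\rangle_T=\sup_{t_0\le t\le T}\frac{\|g(t)\|}{\delta(t)},$$

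with the norm $\|\cdot\|_\infty$ for the signals in (1). The notation $\langle g\rangle\preceq b+a\langle u\rangle$ stands for two statements:

- $\langle g\rangle\le b+a\langle u\rangle$;
- $\langle g\rangle_T-a\langle u\rangle_T$ is bounded above uniformly in $T$.

Finally, set

$$\tau_*=\frac1{4D(24+\ln N)}.$$

**Lemma 3** *There are $\zeta_*,c_*>0$, depending only on the graph, with the following property. Let $y$ solve (1) for $t\ge t_0$, where $u$ is locally bounded, $\|e\|_\infty\le\delta$ and $-\dot\delta\le\zeta_*\delta$. Then*

$$\langle\Pi y\rangle\preceq2\Lambda_1+c_*\langle u\rangle,\qquad\langle\dot y\rangle\preceq\Lambda_2+D+c_*\langle u\rangle.$$

*If moreover $c_*\langle u\rangle\le D$, then for all large $t$ and all $h>0$, the inequality $\|y_i(t+h)-y_i(t)\|\ge\delta(t+h)$ implies $h\ge\tau_*$.*

**Proof.** By exponential decay and dominated convergence, we can choose $\zeta_*\in(0,D]$ such that $\|\Pi P_t\|_\infty=O(e^{-2\zeta_*t})$ and

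$$\int_0^\infty e^{\zeta_*t}\|LP_t\|_\infty dt\le2\Lambda_1,\qquad\|L\|_\infty+\int_0^\infty e^{\zeta_*t}\|L^2P_t\|_\infty dt\le\Lambda_2+D.$$

Let $c_*=1+2\Lambda_1+\int_0^\infty e^{\zeta_*t}\|\Pi P_t\|_\infty dt$.

Multiplying (2) by $\Pi$ gives a formula for $\Pi y$, and substituting (2) into (1) gives one for $\dot y$. The terms containing $y(t_0)$ are $o(\delta)$. Both estimates now follow from $\delta(s)\le e^{\zeta_*(t-s)}\delta(t)$ for $t_0\le s\le t$.

If $c_*\langle u\rangle\le D$, then eventually $\|\dot y\|_\infty\le(\Lambda_2+3D)\delta$. The assumed inequality gives

$$(1-Dh)\delta(t)\le\delta(t+h)\le(\Lambda_2+3D)h\,\delta(t).$$

Hence $h\ge1/(\Lambda_2+4D)\ge\tau_*$ by Theorem 1. $\square$

**Theorem 2** *Let Assumption 1 hold, and let $\dot y=-L\hat y$. Suppose that agent $i$ broadcasts at time $0$ and whenever $\|\hat y_i-y_i\|$ reaches a common threshold $\delta(t)$, with $-\dot\delta\le\zeta_*\delta$ for all large $t$. Then there is no Zeno behavior, all sufficiently late inter-event times of each agent are at least $\tau_*$, and*

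$$\limsup_{t\to\infty}\frac{\max_i\|y_i(t)-\sum_j\xi_jy_j(0)\|}{\delta(t)}\le2C_0(N-1).$$

*If $\delta$ is constant, then also $\|y(t)-P_ty(0)\|_\infty\le C_0(N-1)\delta$ for all $t\ge0$.*

**Proof.** The rule keeps $\|e\|_\infty\le\delta$. On bounded intervals, $\dot y$ is therefore bounded, while $\delta$ is bounded away from zero. This excludes Zeno behavior. Since $\sum_j\xi_jy_j$ is constant, the remaining claims follow from (2), Lemma 3 with $u=0$, and Theorem 1. $\square$

## 4. Distributed event-triggered GNE seeking with graph-independent guarantees

Let $\psi_i(x_i)=\mathrm{col}(\phi_i(x_i),A_ix_i-d_i)$ and $\Psi(x)=\sum_i\psi_i(x_i)$. Agent $i$ keeps a multiplier $\lambda_i$, an estimate $y_i=\mathrm{col}(\eta_i,z_i)$ of $\Psi(x)$, and an estimate $r_i$ of $\xi$ whose $i$th entry is $r_i^i$. For a positive $C^1$ function $\varepsilon(t)$, the algorithm is

$$\begin{aligned}
\dot x_i&=v_i,\qquad\dot v_i=-\varepsilon^{-1}v_i-G_i(x_i,\eta_i)-A_i^T\lambda_i,\\
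\dot\lambda_i&=-\sum_ja_{ij}(\hat\lambda_i-\hat\lambda_j)+\varepsilon z_i,\\
\dot s_i&=-\sum_ja_{ij}(\hat y_i-\hat y_j),\qquad y_i=s_i+w_i\psi_i(x_i),\\
\dot r_i&=-\sum_ja_{ij}(\hat r_i-\hat r_j),\qquad w_i=1/\max\{r_i^i,e^{-t}\}.
\end{aligned}\tag{8}$$

Here $s_i(0)=0$, $r_i(0)$ is the $i$th unit vector, and the other initial values are arbitrary.

Let $\delta$ and $\delta_r$ be thresholds with $\delta_r/\delta\to0$. Agent $i$ broadcasts $(\lambda_i,y_i,r_i)$ at time $0$ and whenever

$$\max\Big\{\frac{\|\hat\lambda_i-\lambda_i\|}{\delta(t)},\ \frac{\|\hat y_i-y_i\|}{\delta(t)},\ \frac{\|\hat r_i-r_i\|}{\delta_r(t)}\Big\}\ge1. \tag{9}$$

As in [1], the rule uses only the agent's own variables, and no waiting time is imposed.

**Remark 3** *Algorithm (8) differs from that of [1] in three structural respects.*

- *In [1], the weight multiplies the derivative of $\phi_i$. This leaves the term $\int\sum_i(\xi_i/r_i^i-1)\,d\phi_i$ in the weighted mean of the estimates, and that term need not vanish. Here the weight multiplies $\psi_i$ itself.*
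- *The weight is clipped, since triggering errors can drive $r_i^i$ to zero, and $r_i$ has a finer threshold.*
- *The multiplier is driven by an estimate of the total constraint residual, so that all three filters have the form (1).*

*No convergence result of [1] is used.*

**Theorem 3** *Let Assumptions 1–3 hold. There are $\gamma,K_*>0$ depending only on the game, and $\varepsilon_*>0$ depending on the game and the graph, with the following property. Suppose that, for all large $t$,*

$$\varepsilon\le\varepsilon_*,\qquad|\dot\varepsilon|\le\varepsilon^2,\qquad-\dot\delta\le\gamma\varepsilon\delta,\qquad-\dot\delta_r\le\gamma\varepsilon\delta_r. \tag{10}$$

*Then every solution of (8)–(9) exists for all time without Zeno behavior, all sufficiently late inter-event times of each agent are at least $\tau_*$, and*

$$\limsup_{t\to\infty}\frac{\max_i\|\eta_i-\sigma(x)\|}{\delta(t)}\le3C_0(N-1),$$

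$$\limsup_{t\to\infty}\frac{\|x-x^*\|+\|v\|+\max_i\|\lambda_i-\lambda^*\|}{\delta(t)}\le K_*.$$

**Proof.** Below, $K$ denotes constants depending only on the game, which includes $N$. The letter $c$ denotes constants depending on the game and the graph. Neither depends on $\varepsilon_*$, the thresholds or the initial state.

*Step 1: existence.* Rule (9) keeps the triggering errors bounded. On a bounded interval, $r$ and $\dot r$ are thus bounded, so each $w_i$ is bounded and Lipschitz. The equations for $(x,v,\lambda,s)$ then have right-hand sides of linear growth. By Gronwall's inequality, all states and the speeds of $\lambda$, $y$ and $r$ are bounded on that interval. The thresholds are bounded away from zero there, so events cannot accumulate.

*Step 2: the primal-dual subsystem.* Define

$$\bar x=x+\varepsilon v,\qquad\bar\lambda=\sum_i\xi_i\lambda_i,\qquad\chi=\mathrm{col}(\chi_1,\chi_2)=\mathrm{col}(\bar x-x^*,\bar\lambda-\lambda^*),$$

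$$E=\max_i\max\{\|y_i-\Psi(x)\|,\|\lambda_i-\bar\lambda\|\},\qquad Z=\|\chi\|+\|v\|+E.$$

Let $g=\mathrm{col}(G_i(x_i,\eta_i)+A_i^T\lambda_i)$. Then $\dot{\bar x}=\dot\varepsilon v-\varepsilon g$ and $\dot{\bar\lambda}=\varepsilon\sum_i\xi_iz_i$. Take $\varepsilon_*\le1$. When (10) holds, Assumption 2 gives

$$\dot\chi=\varepsilon\big(f(\chi)+\Delta\big),\qquad f(\chi)=\mathrm{col}\big(F(x^*)-F(x^*+\chi_1)-A^T\chi_2,\ A\chi_1\big),$$

where

$$\|\Delta\|\le K(E+\|v\|),\qquad\|g\|+\|z\|_\infty\le KZ. \tag{11}$$

Following the cross-term construction of [18], let $W=\frac12\|\chi\|^2+\alpha\chi_1^TA^T\chi_2$. If $\kappa$ is a Lipschitz constant of $F$, then

$$\nabla W^Tf\le-\Big(\mu-\alpha\|A\|^2-\frac{\alpha\kappa^2}2\Big)\|\chi_1\|^2-\frac\alpha2\|A^T\chi_2\|^2.$$

Since $A$ has full row rank, a small $\alpha>0$ makes $W$ positive definite and gives $\nabla W^Tf\le-4\gamma W$. Here $\alpha$ and $\gamma>0$ depend only on the game. This defines $\gamma$.

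Require also $\gamma\varepsilon_*\le\min\{\zeta_*,1/2\}$. By (10), for almost all large $t$,

$$\frac d{dt}\frac{\sqrt W}\delta\le-\gamma\varepsilon\frac{\sqrt W}\delta+K\varepsilon\frac{\|\Delta\|}\delta,\qquad\frac d{dt}\frac{\|v\|}\delta\le-\frac1{2\varepsilon_*}\frac{\|v\|}\delta+\frac{\|g\|}\delta.$$

The condition $|\dot\varepsilon|\le\varepsilon^2$ makes $1/\varepsilon$ grow at most linearly, so $\int^\infty\varepsilon\,dt=\infty$. The comparison lemma and (11) give

$$\langle\chi\rangle\preceq K(\langle E\rangle+\langle v\rangle),\qquad\langle v\rangle\preceq K\varepsilon_*\langle Z\rangle. \tag{12}$$

*Step 3: the weights.* The sum $\sum_i\xi_ir_i$ is constant and equals $\xi$. Lemma 3, with threshold $\delta_r$ and $u=0$, gives $\|r_i-\xi\|+\|\dot r_i\|=O(\delta_r)$. Since $\delta_r\to0$, eventually $w_i=1/r_i^i\le2/\xi_i$ and $|\xi_iw_i-1|+|\dot w_i|=O(\delta_r)$.

We have $\|\psi_i(x_i)\|\le K(1+Z)$ and $\delta_r/\delta\to0$. Hence $t_0$ can be chosen so that, for $t\ge t_0$, all the preceding estimates hold and

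$$\sum_i\big(|\xi_iw_i-1|+|\dot w_i|\big)\|\psi_i(x_i)\|\le\varepsilon_*(\delta+Z). \tag{13}$$

*Step 4: the filters.* The variable $\lambda$ solves (1) with input $u=\varepsilon z$. The variable $y$ solves (1) with input

$$u_i=\dot w_i\psi_i(x_i)+w_i\frac{\partial\psi_i}{\partial x_i}v_i.$$

By (11)–(13), both inputs satisfy

$$\langle u\rangle\preceq c\varepsilon_*(1+\langle Z\rangle). \tag{14}$$

Since $\sum_j\xi_js_j=0$ at all times,

$$y_i-\Psi(x)=(\Pi y)_i+\sum_j(\xi_jw_j-1)\psi_j(x_j),\qquad\lambda_i-\bar\lambda=(\Pi\lambda)_i.$$

Lemma 3, (13) and (14) now give

$$\langle E\rangle\preceq2\Lambda_1+c\varepsilon_*(1+\langle Z\rangle). \tag{15}$$

*Step 5: small gain.* Combining (12) and (15),

$$\langle Z\rangle\preceq K\Lambda_1+c\varepsilon_*(1+\langle Z\rangle).$$

Take $c\varepsilon_*\le1/2$. The finite-horizon statement shows that $\langle Z\rangle_T$ is bounded in $T$, so $\langle Z\rangle<\infty$. The asymptotic statement and Theorem 1 then give

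$$\langle Z\rangle\le2K\Lambda_1+1\le2KC_0N+1.$$

Since $\|x-x^*\|+\|v\|+\max_i\|\lambda_i-\lambda^*\|\le2Z$, this defines $K_*$.

Finally, decrease $\varepsilon_*$ so that (15) gives $\langle E\rangle\le3\Lambda_1$ and (14) gives $c_*\langle u\rangle\le D$. The first inequality proves the bound on $\eta_i$. By the second, the last part of Lemma 3 applies to $\lambda$ and $y$. It also applies to $r$, with threshold $\delta_r$. At each event of agent $i$, one of its three signals has moved by the corresponding threshold since its previous event. Hence all late inter-event times are at least $\tau_*$. $\square$

**Corollary 1** *Let Assumptions 1–3 hold.*

*(i) Let $\varepsilon\le\varepsilon_*$ be constant, $\delta=\zeta_1e^{-\zeta_2t}$ and $\delta_r=\zeta_1e^{-\zeta_3t}$, with $\zeta_1>0$ and $0\le\zeta_2<\zeta_3\le\gamma\varepsilon$. Then the conclusions of Theorem 3 hold. If $\zeta_2>0$, the strategies converge exponentially to $x^*$.*

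*(ii) Let $\varepsilon=(1+t)^{-1/3}$, $\delta=e^{-\sqrt{1+t}}$ and $\delta_r=\delta^2$. Then the conclusions of Theorem 3 hold, and $x(t)\to x^*$, for every such game and digraph.*

**Proof.** Condition (10) is immediate in (i). In (ii), $\varepsilon\to0$ and $|\dot\varepsilon|\le\varepsilon^2$, while the logarithmic derivatives of both thresholds are $O(t^{-1/2})=o(\varepsilon)$. $\square$

**Remark 4** *The guarantees of Theorem 3 are asymptotic. The length of the transient depends on the graph, as does the admissible rate in Corollary 1(i). The bounds on the eventual accuracy and broadcast frequency involve the graph only through $N$ and $D$.*

## 5. Examples

The examples in this section are solved analytically.

First, let agent $i$ receive with unit weight from agent $i+1$ if $i<N$, and from agent $1$ if $i>1$. Then $\xi_N=2^{2-N}\xi_1$. Consider the symmetrized Laplacian $(\Xi L+L^T\Xi)/2$ of [1], where $\Xi=\mathrm{diag}(\xi)$. Its first and last diagonal entries give $\varrho_N\ge\xi_1$ and $\varrho_2\le2\xi_N$. Thus $\varrho_N/\varrho_2\ge2^{N-3}$, whereas the gain is $O(N)$ by Theorem 1.

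Second, the directed cycle with unit weights is balanced and has the eigenvalue $\ell=1-e^{2\pi\mathrm i/N}$. Since $\|LP_t\|_\infty\ge|\ell|e^{-t\,\mathrm{Re}\,\ell}$,

$$\Lambda_1\ge\frac1{\sin(\pi/N)}\ge\frac N\pi.$$

Hence the supremum of $\Lambda_1$ has order $N$, both over balanced digraphs and over all strongly connected digraphs.

The last example shows that the errors generated by the threshold rule itself attain this order.

**Proposition 1** *For each $N\ge2$, there are a strongly connected digraph and a scalar initial state for which the system of Theorem 2, with $\delta\equiv1$, satisfies*

$$\limsup_{t\to\infty}|y_N(t)-\xi^Ty(0)|\ge\frac{N-1}2$$

*and has arbitrarily late inter-event times equal to $2/D$.*

**Proof.** Let $\dot y_i=\alpha_i(\hat y_{i-1}-\hat y_i)$, where $\hat y_0=\hat y_N$ and $\alpha_i=(2N+1)^{i-1}$. Take $y_i(0)=0$ for odd $i$ and $y_i(0)=1/2$ for even $i$. Each event changes $\hat y_i$ by $\pm1$, so $|\hat y_i-\hat y_{i-1}|\ge1/2$ for $i\ge2$.

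Suppose that agent $1$ has not broadcast since time $0$. For $i\ge2$, an upward step of $\hat y_i$ requires $\hat y_i\le\hat y_{i-1}-1/2$ at some time since its last event. The symmetric statement holds for downward steps. By induction, $|\hat y_i|\le(i-1)/2$, and hence $|y_i-y_i(0)|\le N$. Since $\sum_iy_i/\alpha_i$ is constant,

$$|y_1|\le N\sum_{i\ge2}\alpha_i^{-1}\le\frac12.$$

Thus agent $1$ never broadcasts again, and these bounds hold for all time.

We claim that, for $i\ge2$, the value $\hat y_i=(i-1)/2$ is held on arbitrarily late inter-event intervals of length $2/\alpha_i$. Take a late interval of length $2/\alpha_{i-1}=(4N+2)/\alpha_i$ on which $\hat y_{i-1}=(i-2)/2$. Such intervals exist for $i=2$ because $\hat y_1\equiv0$, and for $i>2$ by induction.

On this interval, $y_i$ moves at speed at least $\alpha_i/2$ in the direction of $\hat y_{i-1}-\hat y_i$. Each event therefore occurs within time $4/\alpha_i$. After at most $N$ events, $\hat y_i$ steps up to $(i-1)/2$. It then stays there for time exactly $2/\alpha_i$, which proves the claim.

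The same argument applies to the values $-(i-1)/2$. So $y_N$ takes both values $\pm(N-1)/2$ at arbitrarily late times. Since $D=\alpha_N$, both assertions follow. $\square$

## 6. Conclusion

The worst-case amplification of triggering errors by a consensus filter on a fixed strongly connected digraph was shown to have order $N$, uniformly over the weights. For strongly monotone aggregative games with Lipschitz data and affine equality constraints, this gave an event-triggered GNE seeking algorithm with a graph-independent asymptotic error bound and late inter-event times of order at least $1/(D\ln N)$.

Two questions remain open. The constant $C_0$ was not optimized, and it is natural to conjecture that the bound $\Lambda_1\le2(N-1)$ for reversible Laplacians holds in general. It is also not known whether the logarithm in the inter-event bound is necessary.
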